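# Distribution-Free Learning of Subsequential Functions with Known Structure and Few Garden Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

We present an algorithm that learns a subsequential function of known finite-state structure from unaligned positive examples, without a characteristic sample. Its cost depends on the number of *garden paths* of the target: unfinished paths whose output could also begin a path that starts differently. Under every input distribution, the algorithm PAC learns in time polynomial in this number, the size of the structure and the length of the examples. This gives polynomial time for all targets of fixed decoding delay, including prefix codes, and for all targets whose outputs satisfy no relation in the free group. For a fixed structure and a fixed delay, the algorithm also works on adversarial data. It then takes linear time per example, never predicts wrongly, and abstains a number of times that is independent of all string lengths. We obtain no polynomial bound for targets with superpolynomially many garden paths.

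**Keywords:** transduction, alignment, PAC learning, deciphering delay, test sets

## 1. Introduction

SOSFIA [Jardine et al., 2014] learns a subsequential function in linear time and data when the states and transitions of its transducer are known. Like OSTIA [Oncina et al., 1993] and the learner for Input Strictly Local functions [Chandlee et al., 2014], it is guaranteed to succeed once the data contain a characteristic sample. For SOSFIA, such a sample extends the shortest path to every state by every transition. A lexicon need not contain these strings, and the guarantee is then silent, even about inputs that resemble the training data. Poor generalization from natural data has been reported for OSTIA [Gildea and Jurafsky, 1996; Ginn et al., 2026].

This paper asks when known structure permits efficient learning from whatever data are available. The obstacle is alignment. The learner knows which transitions an input uses, but not where the output of one ends and that of the next begins. With n transitions and examples of length N, trying all alignments takes time N^O(n). Finding a consistent one is NP-hard even with a single working state [Angluin, 1980], and so are versions of this problem for prefix codes [Fraenkel and Klein, 1994]. Exact learners for transducers have avoided the obstacle by using queries [Vilar, 1996] or queries with alignments [Bojańczyk, 2014].

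We show that, for a broad family of targets, prediction does not require finding the alignment. There are three results.

First, a target with at most M garden paths is PAC learnable under every distribution, in time polynomial in n, N and M (Theorem 16). To our knowledge, no distribution-free polynomial-time learner was known even for prefix codes.

Second, if the target has a known decoding delay d, the learner can certify its own answers (Theorem 12). On any sequence of inputs it either gives the correct output or abstains, and the number of abstentions depends only on the structure and on d. It can also test efficiently whether its hypothesis has become the entire target. For these targets, this supplies the check on the sufficiency of data that Jardine et al. leave for future work.

Third, every language over k letters has a test set of size O((k+1)^(2d+2)) for morphisms of delay d (Corollary 15). Choffrut and Karhumäki [1983] proved that a finite test set exists. Our bound does not depend on the language.

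The restriction on garden paths is substantial. It admits the three word-final phonological processes studied by Jardine et al. Neutralization inside words, however, typically creates exponentially many garden paths, and we do not obtain polynomial time for all targets of a given structure.

Several ingredients come from earlier work. Longest common prefixes of outputs underlie onwardness in OSTIA and SOSFIA. They also constrain alignments in the theory of equality sets [Ehrenfeucht et al., 1983; Choffrut and Karhumäki, 1983]. Maintaining the span of observed vectors is a standard closure method [Helmbold et al., 1992], and contexts of data-dependent length appear in Ron et al. [1996]. What we add is a way to splice stored outputs using only n linear facts about lengths. Because so few facts are needed, they can be taken from random examples even when many splicing points are unreliable.

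§2 fixes notation, and §3 describes transducers by their runs. §4 introduces garden paths. §5 gives the learning paradigms and §6 the target classes. §7 presents the algorithm, and §8 proves the learning results. §9 gives examples, and §10 concludes.

## 2. Preliminaries

The empty string is λ. For 0 ≤ i ≤ j ≤ |w|, the string w[i:j] consists of symbols i+1 through j of w. We abbreviate w[0:j] to w[:j] and w[i:|w|] to w[i:]. A slice whose endpoints are not integers in this range is taken to be λ. We write u ⊑ v if u is a prefix of v, and lcp(u,v) for the longest common prefix of u and v.

For a string w over an alphabet Γ, the vector c(w) ∈ ℚ^Γ counts the occurrences of each symbol. A morphism h on Γ* determines a linear map ℓ: ℚ^Γ → ℚ with ℓ(c(w)) = |h(w)|.

## 3. Representations of Subsequential Functions

### 3.1. Structures and Fillings

We use the delimited transducers of Jardine et al. [2014].

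**Definition 1** A *delimited subsequential transducer* has a finite set Q of states, including an initial and a final state. Each transition reads a symbol of Σ ∪ {⋊, ⋉} and writes a string over Δ. The following hold:

1. Transitions leaving the same state read different symbols.
2. The initial state has no incoming transition. Its single outgoing transition is the only one reading ⋊.
3. The final state has no outgoing transition. Its incoming transitions are exactly those reading ⋉.

The transducer maps x to the string written along the path that reads ⋊x⋉, if there is one. We assume that every state lies on such a path.

Removing the outputs leaves the *structure*, which Jardine et al. call an output-empty transducer. Let Γ be its set of transitions and n = |Γ|. A *filling* assigns an output to each transition, so it is a morphism h on Γ*. We do not require it to be onward.

### 3.2. Runs

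The *run* of x is the string over Γ that lists the transitions reading ⋊x⋉. The learner can compute it from the structure. We therefore regard an *example* as a pair (w, h(w)), where w is a run.

We append a new symbol ⊣ to the output of every transition reading ⋉. The learner does the same to each observed output. A string over Γ is *closed* if it ends with such a transition. We use three properties:

- All runs begin with the same transition.
- A factor of a run is closed exactly when it is a nonempty suffix. Hence, of two distinct nonempty suffixes of runs, neither is a prefix of the other.
- For a factor V of a run, ⊣ occurs in h(V) exactly when V is closed, and then only at the end.

## 4. Garden Paths

Fix a filling h and a set R of runs from which the examples will come. The set R need not be regular or known to the learner.

**Definition 2** Nonempty strings V and V′ are *rivals* if they begin with different transitions and, for some transition e, both eV and eV′ are suffixes of runs in R.

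**Definition 3** A nonempty string g that is not closed is a *garden path* if g ⊑ V and h(g) ⊑ h(V′) for some rivals V and V′.

A listener who knows the current state and then hears h(g) cannot yet tell which transition came first. Enlarging R can only add garden paths, so a bound for the set of all runs holds for every R.

Once two rivals are past their garden paths, the point where their outputs separate no longer depends on how they continue.

**Lemma 4** Let V and V′ be rivals with nonempty prefixes g and g′.

1. If g is not a garden path, then |lcp(h(V), h(V′))| ≤ |h(g)|.
2. If neither g nor g′ is a garden path, then lcp(h(V), h(V′)) = lcp(h(g), h(g′)).

**Proof** (1) If g is closed, then g = V and the claim is immediate. Otherwise h(g) is a prefix of h(V) and not of h(V′), which gives the claim.

(2) This is clear if neither of h(g) and h(g′) is a prefix of the other. By symmetry, suppose h(g) ⊑ h(g′). Then h(g) ⊑ h(V′), so g must be closed. Thus h(g′) contains ⊣, and g′ is closed too. Hence g = V and g′ = V′. ∎

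## 5. Learning Paradigms

The first paradigm is that of Valiant [1984].

**Definition 5** A *PAC learner* receives ε, δ ∈ (0,1) and independent examples whose runs follow an arbitrary unknown distribution. With probability at least 1−δ, it returns a hypothesis of error at most ε. The *error* is the probability of not producing exactly h(w) on a fresh run w.

An abstention counts as an error. The hypothesis must be evaluable in polynomial time, but it need not be a filling of the given structure. §8.4 shows that this freedom is necessary unless RP = NP.

The second paradigm makes no probabilistic assumption. It follows reliable learning [Rivest and Sloan, 1988] and the KWIK model [Li et al., 2008].

**Definition 6** A *self-certifying learner* receives an arbitrary sequence of runs. For each run w, it must either output h(w) or abstain. When it abstains, it is shown h(w).

## 6. Target Classes

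The main theorem is stated in terms of the number of garden paths. Here are two classes in which that number can be bounded.

**Definition 7** A filling has *delay at most d* on R if no garden path is longer than d. When R is not mentioned, it is the set of all runs.

A filling is *free* if no nonempty reduced walk from a state to itself has trivial output in the free group on Δ ∪ {⊣}. A walk may cross a transition e backward, writing h(e)⁻¹. It is reduced if it never immediately undoes a step.

A morphism f on Σ* is a filling of the structure with one working state, in which the delimiters write λ and ⊣. Suppose that f erases no letter and that f(ax) ⊑ f(by), with a, b ∈ Σ and |x| = d, implies a = b. This is the classical notion of deciphering delay d [Berstel et al., 2010], and the filling then has delay at most d. Prefix codes have delay 0. The filling is free exactly when f extends to an injective homomorphism of free groups.

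**Lemma 8** A filling of delay at most d has at most |Q|(|Σ|+1)^d garden paths. A free filling has at most |Q|nN garden paths on R if |h(w)| ≤ N for all w ∈ R.

**Proof** The first bound counts the paths of length at most d.

For the second, let g be a garden path witnessed by V and V′. Since h(g) does not contain ⊣, it is a proper prefix of h(V′). Let g′ be the shortest prefix of V′ with |h(g′)| > |h(g)|, and let e be its last transition. Then s = h(g)⁻¹h(g′) is a nonempty suffix of h(e).

The paths g and g′ leave the same state by different transitions. The walk g⁻¹g′ is therefore reduced, and its output is s. In a free filling, two reduced walks with the same endpoints and output are equal. Otherwise, following one and returning along the other would reduce to a forbidden walk.

Consequently the last state of g, the transition e and the number |s| determine the walk, and hence its backward part g. There are at most |Q|nN such triples. ∎

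Free fillings can have arbitrarily large delay, as the morphism with images a and aᵏb shows. The two classes also do not exhaust the targets with few garden paths. The morphism x ↦ a, y ↦ ab, z ↦ bb is not free and has no finite delay. Its garden paths are the strings xzʲ and yzʲ, so at most 2N of them have length at most N.

## 7. The Inference Algorithm

The *Splicing Algorithm* follows a stored example for as long as its run agrees with the new run. Where they diverge, it looks at a window of each and switches to the example stored under this pair of windows. Its prediction is a concatenation of pieces of stored outputs.

A *window rule* assigns to every nonempty suffix V of a run a nonempty prefix win(V). §8 uses two such rules. A *key* is either the symbol `start` or a pair (g, g′) of windows. In the *timed* variant, a key also records the position i at which it is reached.

The memory has two parts:

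- A table T maps some keys to entries (v, j, u, b). Here (v, u) is an example, j is a position in v, and b is a position in u.
- A subspace U ⊆ ℚ^Γ carries a linear map L: U → ℚ, which is meant to agree with ℓ.

Initially T is empty and U = {0}.

```
Data: a run w and a memory (T, U, L)
Result: missing, unmeasured or complete

i ← 0;  κ ← start
loop
    if T(κ) is undefined then return missing
    (v, j, u, b) ← T(κ)
    z ← c(w[:i]) − c(v[:j])
    if z ∉ U then return unmeasured
    σ ← L(z)
    if w[i:] = v[j:] then return complete
    m ← |lcp(w[i:], v[j:])|
    i ← i + m
    κ ← (win(w[i:]), win(v[j+m:]))
```
**Algorithm 1:** The trace of a run

Number the iterations 0, …, k and call them *stages*. We write i_r and κ_r for the position and key on entering stage r. We write (v_r, j_r, u_r, b_r), z_r and σ_r for the values obtained in that stage. Two operations use the trace.

**Predict.** If the trace is complete, return y_0 y_1 ⋯ y_k, where

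  y_r = u_r[b_r : b_{r+1} + σ_{r+1} − σ_r] for r < k,  and  y_k = u_k[b_k:].

Otherwise abstain.

**Update.** Given an incomplete trace and the output h(w), put a_0 = 0 and

  a_{r+1} = a_r + |lcp(h(w)[a_r:], u_r[a_r − σ_r:])| for r < k.  (1)

If the trace is missing, set T(κ_k) = (w, i_k, h(w), a_k). If it is unmeasured, extend U by z_k and extend L linearly by setting L(z_k) = a_k − b_k.

Let g_0 be the initial transition, and for r > 0 let g_r be the first window of κ_r. By the way entries are stored, both w[i_r:] and v_r[j_r:] begin with g_r. Hence m ≥ |g_r| ≥ 1, positions strictly increase, and there are at most |w| stages. The two suffixes from which a new key is formed are nonempty by §3.2, and they are rivals.

Equation (1) does not use the stored positions b_r. An inaccurate entry therefore cannot pass its error on to later entries. Theorem 16 depends on this.

## 8. The Theoretical Learning Results

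### 8.1. Correctness of Splicing

**Definition 9** A run w ∈ R is *good* if no win(w[i:]) with 0 < i < |w| is a garden path. A key with windows g and g′ is *sound* if neither is a garden path, and its *offset* is θ(κ) = |lcp(h(g), h(g′))|. The key `start` is sound and has offset 0. An entry (v, j, u, b) at κ is *accurate* if b = |h(v[:j])| + θ(κ).

For the trace of w, put p_r = |h(w[:i_r])|. Put o_0 = 0. For r > 0, put o_r = |lcp(h(V), h(V′))|, where V = w[i_r:] and V′ are the rivals from which κ_r was formed. The learner does not know p_r or o_r, but it can find their sum.

**Lemma 10** Suppose that L = ℓ on U and that w is good. Then (1) gives a_r = p_r + o_r at every stage. If the trace is complete, then also h(w)[a_k:] = u_k[a_k − σ_k:].

**Proof** We have a_0 = p_0 + o_0 = 0. Suppose that a_r = p_r + o_r and that stage r computes σ_r. Since L = ℓ on U, we have σ_r = p_r − |h(v_r[:j_r])|. Therefore

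  h(w)[a_r:] = h(w[i_r:])[o_r:]  and  u_r[a_r − σ_r:] = h(v_r[j_r:])[o_r:].  (2)

These slices are in range because o_r ≤ |h(g_r)|. That inequality is trivial for r = 0 and follows from Lemma 4(1) otherwise.

If w[i_r:] = v_r[j_r:], the two strings in (2) are equal, which proves the last assertion.

Otherwise write w[i_r:] = YV and v_r[j_r:] = YV′, where Y is their longest common prefix. Since g_r ⊑ Y, we have o_r ≤ |h(Y)|. The longest common prefix of the strings in (2) thus has length |h(Y)| − o_r + o_{r+1}. Hence

  a_{r+1} = p_r + |h(Y)| + o_{r+1} = p_{r+1} + o_{r+1}. ∎

**Lemma 11** Suppose that L = ℓ on U and that w is good.

1. If the trace is missing and its last key is sound, Update stores an accurate entry.
2. If the trace is unmeasured and its last key is sound with an accurate entry, then L = ℓ on U still holds after Update.
3. If the trace is complete and all its keys are sound with accurate entries, Predict returns h(w).

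**Proof** At a sound key, Lemma 4(2) gives o_r = θ(κ_r). Lemma 10 then gives a_r = p_r + θ(κ_r), which proves part 1.

If the entry at that key is accurate as well, then

  a_r − b_r = |h(w[:i_r])| − |h(v_r[:j_r])| = ℓ(z_r).

This proves part 2. In part 3 it shows that a_r = b_r + σ_r for all r. For r < k, equation (1) then gives

  h(w)[a_r : a_{r+1}] = u_r[a_r − σ_r : a_{r+1} − σ_r] = y_r.

Lemma 10 gives h(w)[a_k:] = y_k. Since a_0 = 0, the pieces concatenate to h(w). ∎

### 8.2. Bounded Delay and Adversarial Data

Given d, let win(V) be the first d+1 transitions of V, or all of V if it is shorter. Use untimed keys. On each run the learner calls Predict. If it abstains, it repeats Update on that example until the trace is complete. Put

  K = n + |Q|(|Σ|+1)^(2d+2).

**Theorem 12** Suppose the target has delay at most d on R. On every sequence of runs from R, this learner is self-certifying and abstains at most K times. It processes a run w with poly(n,d)·(|w| + |h(w)|) symbol and arithmetic operations.

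**Proof** Every window is closed or has length d+1, so none is a garden path. All runs are therefore good and all keys sound. By Lemma 11 and induction, all entries are accurate, L = ℓ on U, and all predictions are correct.

Each update either fills a key or increases dim U. The dimension is at most n. At most (|Σ|+1)^(d+1) windows begin at a given state, and the two windows of a key begin at the same state. No such pair begins at the initial state. Hence there are at most |Q|(|Σ|+1)^(2d+2) keys, including `start`, and at most K updates.

A trace has at most |w| stages, and its comparisons of runs take O(|w|) steps in total. Each stage needs one table lookup and O(n²) arithmetic operations on an echelon basis of U. Copying or comparing outputs takes O(|w| + |h(w)|) steps. One example causes at most n+1 updates, since its trace is complete as soon as it is stored. ∎

If the examples so far have length at most N, the rationals involved have O(n log(nN)) bits, by Cramer's rule. For a fixed structure and delay, the time is thus linear in the usual word-RAM model.

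**Corollary 13** For targets of delay at most d, this learner is a PAC learner using m = ⌈(2K + 8 ln(1/δ))/ε⌉ examples, whatever the lengths of inputs and outputs. Its only errors are abstentions.

**Proof** Entries are never changed and U only grows, so a complete trace stays complete. If the final probability of abstaining exceeds ε, it exceeded ε before every example. Couple the examples with m independent trials of success probability ε, so that a success forces an abstention whenever the probability of abstaining exceeds ε. Failure then implies at most K ≤ mε/2 successes. By the Chernoff bound, this has probability at most e^(−mε/8) ≤ δ. ∎

The learner can also tell when it has finished.

**Corollary 14 (Stopping Test)** Suppose the target has delay at most d on all runs. In time polynomial in K and the lengths of the stored examples, one can decide whether the hypothesis equals the target on its whole domain. If every run is eventually presented, the answer eventually becomes yes.

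**Proof** By Theorem 12, it suffices to decide whether every trace is complete. Check that `start` has an entry. Then consider each entry (v, j, u, b), and let g be the first window of its key, or the initial transition for `start`. Consider each m ≥ |g| with j+m < |v|, and each window g* that can follow v[:j+m] and begins differently from v[j+m:]. Check that the key (g*, win(v[j+m:])) has an entry (v*, j*, u*, b*) with

  c(v[:j+m]) − c(v*[:j*]) ∈ U.

When a trace makes this switch, the displayed vector is z_{r+1} − z_r. If all checks pass, induction on the stages therefore shows that every trace is complete.

If a check fails, extend v[:j+m]g* to a run w. Since m ≥ |g|, this run agrees with v on every window and comparison used by the trace that stored the entry. Its trace thus reaches that entry at position j, leaves v after m transitions, and stops incomplete.

Finally, the memory changes only finitely often, and every run has a complete trace once it has been presented. ∎

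**Corollary 15 (Test Sets)** Every set R of runs has a subset R₀ of size at most K such that any two fillings of delay at most d that agree on R₀ agree on R. In particular, every language over k letters has a test set of size O((k+1)^(2d+2)) for morphisms of deciphering delay at most d.

**Proof** The keys, the stored runs and their positions j, and the space U depend only on the sequence of runs presented. The same is therefore true of the abstentions. Present an enumeration of R, and let R₀ consist of the runs on which the learner abstains. Two fillings that agree on R₀ produce the same memories and hence the same predictions. These predictions are correct for both. ∎

### 8.3. Few Garden Paths and Arbitrary Distributions

We now assume only a bound M on the number of garden paths. The learner knows neither which they are nor how long they are.

A sample can be used to choose windows that are rarely garden paths. Making them rarer also increases the number of keys, however, so we cannot expect every entry in the table to be accurate. The proof needs only that the at most n equations defining L are all correct.

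**Theorem 16** There is an algorithm with the following property. It is given a structure with n transitions, integers N ≥ 2 and M ≥ 1, and ε, δ ∈ (0,1). Let h be any filling. Let the runs follow any distribution on whose support R we have |w|, |h(w)| ≤ N and at most M garden paths. Then the algorithm runs in time polynomial in n, N, M, 1/ε and 1/δ, and with probability at least 1−δ it returns a hypothesis of error at most ε.

**Proof** Put

  m₂ = ⌈ε⁻¹ ln(3(n+1)/δ)⌉,  Z = 3(n+1)(N+1)m₂/δ,

  m₀ = ⌈ZM⌉,  G = (n+1)m₀N²,  m₁ = ⌈ZG²⌉.

*Windows.* Draw m₀ examples, and let F be the set of factors of their runs, including λ. Let win(V) be the shortest prefix of V outside F, or V itself if there is none. Every window belongs to F or FΓ, and |F| ≤ m₀N². Hence there are at most G windows.

Given F, let η be the probability that a fresh run is not good. A window that is a garden path is not closed, so it lies outside F. For a garden path g, let q_g be the probability that a run contains g as a factor. Since q(1−q)^m ≤ 1/m for 0 ≤ q ≤ 1,

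  E[η] ≤ Σ_g q_g(1−q_g)^m₀ ≤ M/m₀ ≤ 1/Z.  (3)

*Rounds.* Use timed keys and start with U = {0}. Repeat the following round.

1. Empty the table, keeping U and L.
2. For i = 0, …, N−1, draw a fresh batch of m₁ examples and process them in order. Apply Update to an example exactly when its trace stops at a missing key of position i.
3. Draw m₂ fresh test examples. If none has an unmeasured trace, return Predict with the present memory. Otherwise apply Update once, to the first test example with an unmeasured trace.

Every round but the last increases dim U, so there are at most n+1 rounds. The running time is polynomial, as is the time needed to evaluate the hypothesis.

*The table built in one round.* Condition on F and on all earlier rounds, and suppose that L = ℓ on U. After step 2, call a run *spoiled* if at least one of the following holds:

- it is not good;
- its trace reaches a key without an entry;
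- its trace reaches an entry whose stored run is not good.

Fix a position i, and condition also on the batches before batch i. Whether a run reaches a given key κ of position i depends only on entries of smaller position, which are now fixed. Let π_κ be the probability of reaching κ. There are at most G² such keys, and a run reaches at most one of them.

The entry at κ comes from the first run in batch i that reaches κ. Over batch i and a fresh run, the probability of reaching an unfilled key of position i is therefore

  Σ_κ π_κ(1−π_κ)^m₁ ≤ G²/m₁ ≤ 1/Z.

Given that κ is filled, its stored run is distributed as a random run conditioned on reaching κ. The probability that the fresh run reaches an entry of position i whose stored run is not good is thus at most

  Σ_κ π_κ · Pr[v is not good | v reaches κ] ≤ η,

where the sum is over keys with π_κ > 0. Summing over positions gives

  Pr[a fresh run is spoiled] ≤ (N+1)η + N/Z.  (4)

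*Unspoiled runs.* Let w be unspoiled. Each key on its trace other than `start` consists of a window of w and a window of the preceding stored run. Both runs are good, so the key is sound. Each entry reached was stored by a good run at a sound key while L = ℓ on U. It is therefore accurate by Lemma 11(1), which makes no assumption about the other entries.

By Lemma 11(2) and (3), either Predict is correct on w, or the trace is unmeasured and Update preserves L = ℓ on U.

*The probability of failure.* Call a round *clean* if none of its test examples is spoiled. After any sequence of clean rounds, L = ℓ on U. Average (4) over F using (3), and take a union bound over the test examples. The probability that a given round is the first unclean one is at most

  m₂ · 2(N+1)/Z = 2δ/(3(n+1)).

In any given round, the probability that the hypothesis after step 2 has error above ε and yet is correct on every test example is at most

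  (1−ε)^m₂ ≤ δ/(3(n+1)).

With probability at least 1−δ, neither event occurs in any of the at most n+1 rounds. In the last round, every test example is then unspoiled and none is unmeasured. All of them are predicted correctly, so the returned hypothesis has error at most ε. ∎

Lemma 8 now gives the following.

**Corollary 17** Given the structure, each of these classes is PAC learnable under every distribution, in time polynomial in n, the example length N, 1/ε and 1/δ:

1. fillings of delay at most d, for each fixed d and arbitrary alphabets;
2. fillings of delay O(log n), for each fixed input alphabet;
3. all free fillings, with no bound on their delay.

### 8.4. The Role of the Structure

The learner uses the structure, but does not return a filling of it. Under standard assumptions, both features are necessary already at delay 0.

Given a DFA, form a transducer with the same transitions that copies its input and, on ⋉, writes one of two new symbols to indicate acceptance. It has delay 0. Learning such transducers without their structure is thus at least as hard as predicting DFAs, which is intractable under cryptographic assumptions [Kearns and Valiant, 1994; Daniely and Vardi, 2021].

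For the second feature, we give a short reduction in the spirit of Angluin [1980] and Fraenkel and Klein [1994].

**Proposition 18** Unless RP = NP, no polynomial-time PAC learner for targets of delay 0 always returns a filling of the given structure. This holds with one working state, when the alphabets are part of the input.

**Proof** Take a 3-CNF formula in which every variable occurs and each clause has three distinct variables. Represent the two values of variable i by output symbols t_i and f_i. Each variable gives a constraint with the two *rows* t_i and f_i. Each clause gives a constraint whose seven rows are the three-symbol strings that satisfy it.

Use input letters H and X_i, and two letters P_C and S_C for each constraint C. Let X_C be the string of letters X_i for the variables of C, and let ρ_1, …, ρ_m be its rows. The sample consists of λ ↦ λ, H ↦ #, and, for every C,

  P_C H X_C H S_C ↦ p_C #ρ_1# s_{C,1} #ρ_2# s_{C,2} ⋯ #ρ_m# s_{C,m}.

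All the symbols p_C and s_{C,j} are new.

A satisfying assignment selects a row of every constraint. Map each X_i to its value, and map P_C and S_C to the text before and after the selected block #ρ_j#. This filling is consistent with the sample. The images of the letters begin with distinct symbols, so it has delay 0.

Conversely, any consistent filling adds no output at the delimiters and maps H to #. By the constraint of variable i, the image of X_i is t_i, or f_i, or contains a symbol s_{C,j} of that constraint. The last case is impossible because X_i also occurs in a clause example. The clause examples then force a satisfying assignment.

Run the supposed learner on the uniform distribution over the sample, with ε smaller than the weight of one example, and check the filling it returns. As in Pitt and Valiant [1988], this decides satisfiability in RP. ∎

## 9. Demonstrations

### 9.1. A Sample with Gaps

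Let h(x) = ab and h(y) = aac, and suppose that all inputs belong to {xy, yx}⁺. Total output lengths do not determine |h(x)|. The empty input never occurs, so no sample meets the requirements that Jardine et al. place on a characteristic sample. Run the learner of §8.2 with d = 0.

1. The example xyxy ↦ abaacabaac is stored at `start`.
2. The example yxxy ↦ aacababaac leaves the first with key (y, x). It is stored there with b = 1.
3. The example xyyx ↦ abaacaacab reaches the same key at output position 6. The learner records L(c(xy)) = 6 − 1 = 5, and then stores the example under (⋉, x).

The new input xyyxxy now has a complete trace. Predict takes six symbols of the first output and all but the first symbol of the second. The result, abaaca·acababaac, is correct. The learner has obtained it without determining the output of either letter.

### 9.2. Word-Final Processes

Jardine et al. test SOSFIA on the devoicing of a final voiced obstruent D, on its deletion, and on the insertion of a vowel after it. All three transducers have delay at most 2.

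To see this, note that they withhold at most one input symbol. Apart from any D withheld earlier, the output of a non-closed path of length 3 therefore begins with its first two input symbols. A rival either shows its own, different first symbol or reaches ⊣ before it could match both. Theorem 12 thus applies to these processes on every lexicon, although none of them is one-to-one.

### 9.3. Neutralization Inside Words

Sibilant harmony behaves differently. Once the triggering sibilant has been read, the loops on s and ʃ write the same output. Every non-closed path beginning with either loop is a garden path, so on the full domain there are exponentially many.

If the learner is also told that these parallel loops share their output, it can treat them as one transition. The properties in §3.2 are preserved and the delay becomes 0. This requires prior knowledge beyond the structure.

## 10. Conclusion

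We have shown that known structure makes a subsequential function learnable under every distribution, at a cost polynomial in the number of its garden paths. When the delay is bounded, a number of examples independent of all string lengths suffices. The learner is then never wrong, and it can tell when its hypothesis is complete. These results hold even though recovering the outputs of the individual transitions is NP-hard.

They fall short of covering all subsequential functions. In particular, we have not determined whether all one-to-one targets of known structure are learnable in polynomial time, or whether the exponential dependence on the delay in Theorem 12 is necessary.
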